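# Semidefinite Relaxations and Cutting Planes for Minimum Weight Triangulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the edge formulation of minimum weight triangulation due to Kyoda, Imai, Takeuchi and Tajima, for $n$ points in general position. In its simplest form, their convex polygon cut says that a convex $n$-gon has at most $n-3$ non-crossing diagonals. We determine the order of the bound that the Lasserre (sum-of-squares) hierarchy obtains from the crossing constraints. It is $\Theta(n\log n)$ at level 1 and $\Theta(n\sqrt{\log n})$ at every fixed level from 2 on, and the bound $n-3$ requires level $n^{\Omega(1)}$. It follows that every fixed level, applied to the formulation without cuts, has worst-case integrality gap $\Theta(n)$. In contrast, the linear relaxation with convex polygon cuts has worst-case gap $\Theta(\log n)$. If the dominance cuts are added before lifting, level 7 has constant gap and is exact for points in convex position.

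## 1 Introduction

Let $S$ be a set of $n$ points in the plane, no three collinear. A triangulation of $S$ is a maximal set of non-crossing segments between its points, and a minimum weight triangulation (MWT) is one of least total length. Finding an MWT is NP-hard [13]. There are a quasi-polynomial approximation scheme [17] and constant-factor approximation algorithms (see [19] for a recent one).

Kyoda, Imai, Takeuchi and Tajima [10] computed MWTs by branch-and-cut, viewing a triangulation as a maximum independent set in the graph of crossings between segments. They used the general-purpose clique, odd-cycle and dominance cuts, and introduced a geometric one, the convex polygon cut. Small examples showed that the new cut helps and that it does not always suffice.

Later theory has concentrated on a different linear program (LP), with one variable per empty triangle. It is exact in convex position [2, 4]. Yousefi and Young [18] proved that its integrality gap is bounded, and remarked that the edge-based LPs have unbounded gaps. Two questions about the approach of [10] remain. How much does the geometric cut gain? Could a sufficiently strong general method for independent sets replace it?

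The natural general method is the Lasserre hierarchy of semidefinite relaxations [11]. Its first level is the Lovász theta function, and its second level implies all clique and odd-cycle cuts [6]. We show that no fixed level can deduce from the crossing constraints that a non-crossing graph on a convex $n$-gon has $O(n)$ edges. Level 1 gives $\Theta(n\log n)$, level 2 gives $\Theta(n\sqrt{\log n})$, and each further fixed level gains only a constant factor. The convex polygon cut itself needs level $n^{\Omega(1)}$. This is our main result (Section 3).

We then turn to Euclidean weights. Without cuts, every fixed level has worst-case gap $\Theta(n)$, the same order as the bound given by the perimeter of the convex hull (Section 4). Convex polygon cuts reduce the gap to $\Theta(\log n)$ without any lifting. Dominance cuts lifted to level 7 imply the triangle LP (Section 5).

The crossing graph of a convex polygon is a circle graph, and maximum independent sets of circle graphs can be found in polynomial time [5]. The logarithmic loss of clique bounds on these graphs is familiar from colouring [3, 8]. Sum-of-squares lower bounds are known for other easy problems, including unit-weight knapsack [7], a scheduling problem [9] and the ordering principle [16]. We know of no earlier bounds of the present kind for circle graphs or triangulations. Our use of Markov's inequality follows the polynomial method of Nisan and Szegedy [14]; see [12] for applications of that method to sums of squares.

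## 2 Problem formulation

An *edge* is a segment between two points of $S$. Let $c_e$ be the length of an edge $e$, let $\delta e$ be the set of edges crossing it, and let $M$ be the number of edges in a triangulation. The formulation of [10] is

$$\min\Big\{\sum_e c_ex_e \;\Big|\; x_e\in\{0,1\},\quad x_e+x_f\le 1\ \ (f\in\delta e),\quad \sum_e x_e=M\Big\}.$$

In every relaxation of this program we fix $x_e=1$ on the edges of the convex hull. The *gap* of a relaxation is the weight of an MWT divided by the value of the relaxation. If $S$ has diameter $\Delta$, the former is at most $3n\Delta$ and the latter at least $2\Delta$. So the gap is always $O(n)$.

Logarithms are binary. The constants $c,C>0$, and those hidden in $O(\cdot)$, $\lesssim$ and $\gtrsim$, are absolute unless the level is said to be fixed.

### 2.1 Cutting planes

The four families of [10] are as follows.

**Dominance condition** For each edge $e$, we have $d_e:=x_e+\sum_{f\in\delta e}x_f-1\ge0$.

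**Clique condition** The variables of pairwise crossing edges sum to at most 1.

**Odd-cycle condition** The variables on a $(2k+1)$-cycle of the crossing graph sum to at most $k$.

**Convex polygon condition** Let $V$ consist of the points of $S$ in a convex region, with $|V|\ge3$. Suppose that $V$ has $h$ hull edges and that its triangulations have $M(V)$ edges. Then the variables of the non-hull edges within $V$ sum to at most $M(V)-h$.

### 2.2 Semidefinite relaxations

Let $\Omega$ be a set of 0-1 vectors, and regard polynomials as functions on $\Omega$. A *level-$r$ functional* on $\Omega$ is a linear functional $L$ on the polynomials of degree at most $2r$ such that

$$L(1)=1,\qquad L(p^2)\ge0\quad(\deg p\le r).$$

When $\Omega$ consists of the non-crossing edge sets, these functionals form level $r$ of the Lasserre hierarchy for independent sets [6, 11]. The *level-$r$ relaxation of MWT* minimizes $L(\sum c_ex_e)$ over those that satisfy $L(x_e)=1$ on hull edges and

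$$L\Big(q\cdot\big(\textstyle\sum_e x_e-M\big)\Big)=0\qquad(\deg q\le 2r-1).$$

We use four standard facts.

**(F1) Cauchy–Schwarz.** If $\varphi$ is 0-1 valued of degree at most $r$, then $0\le L(\varphi)\le1$. If moreover $L(\varphi)=0$, then $L(\varphi\psi)=0$ whenever $\deg\psi\le r$.

**(F2) Products.** A tensor product of level-$r$ functionals on sets $\Omega_i$ is nonnegative on squares of polynomials of degree at most $r$ in each group of variables. Hence a map $\prod\Omega_i\to\Omega$ whose coordinates have degree at most 1 in each group gives a level-$r$ functional on $\Omega$.

**(F3) Duality.** Let $f$ be linear, and let $\lambda$ be the maximum of $L(f)$ at level $r$. Then $\lambda-f=\|p\|^2$ on $\Omega$ for a vector-valued polynomial $p$ of degree at most $r$. This follows by separation, because the cone of such sums of squares is closed when $\Omega$ is finite.

**(F4) Markov's inequality.** Suppose that a vector-valued polynomial has degree at most $r$ in each of $t_1,\dots,t_j$ and norm at most $B$ on $[0,1]^j$. Then its coefficient of $t_1\cdots t_j$ has norm at most $(2r^2)^jB$.

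## 3 Semidefinite bounds for the convex polygon cut

Let $\alpha_r(n)$ be the maximum of $L(\sum x_e)$ over the level-$r$ functionals on non-crossing sets of diagonals of a convex $n$-gon.

**Theorem 1.** *We have $\alpha_1(n)=\Theta(n\log n)$, and $\alpha_r(n)=O(n\sqrt{\log n})$ for $r\ge2$. For all $r\ge1$ and $n\ge Cr^{40}$,*

$$\alpha_r(n)\ \ge\ n-3+\frac{c\,n\sqrt{\log n}}{r^{9}}.$$

**Corollary 2.** *For each fixed $r\ge2$, we have $\alpha_r(n)=\Theta(n\sqrt{\log n})$. Thus every fixed level has unbounded gap for maximum independent set in circle graphs. The convex polygon cut of a convex $n$-gon is not implied by level $r$ if $1\le r\le cn^{1/40}$.*

Number the vertices $1,\dots,n$. A *chord* is a pair $ab$ with $|a-b|\ge2$. The chords are the diagonals together with the side $1n$, which crosses nothing. Their level-$r$ maximum is therefore $t(n)=\alpha_r(n)+1$.

### 3.1 Upper bounds

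Identify a chord $ab$, where $a<b$, with the interval $\{a,\dots,b-1\}$, and write $|e|$ for its size. Two chords are non-crossing exactly when their intervals are nested or disjoint. Label each chord $e$ by a pair $(j,z)$, where $j=\lfloor\log|e|\rfloor$ and $z\in e$ is a multiple of $2^j$. There are at most $n/2^j$ labels for each $j$.

Chords of equal label and size cross pairwise. This covers the chords by $O(n\log n)$ cliques, so $\alpha_1(n)=O(n\log n)$ by (F1).

Now let $L$ have level 2, and put $W=\lceil\sqrt{\log n}\rceil$. Chords of size less than $W$ contribute at most $nW$. Call the other chords long. We claim that for $1\le d<W$,

$$\sum\big\{L(x_ex_f):\ e,f\text{ long},\ f\subset e,\ |e|-|f|=d\big\}\le n.\tag{1}$$

Fix an index $z$ and a residue modulo $d$. Consider the pairs in (1) for which $z\in e\setminus f$ and $|e|$ has that residue. A non-crossing set contains at most one such pair. Indeed, given two pairs $(e,f)$ and $(e',f')$, we may assume $e'\subseteq e$. Since $|e'|>d$, the interval $e'$ meets $f$. It also contains $z$, so $f\subsetneq e'\subseteq e$, and the residue forces $e'=e$. Then $f'$ meets $f$ and has the same size, so $f'=f$.

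By (F1), these pairs have total value at most 1. Summing over $z$ and the $d$ residues counts every pair $d$ times, which proves (1).

Partition the long chords into classes by label and by $\lfloor |e|/W\rfloor$. There are $O(n\log n/W)$ classes. Let $X_K$ be the sum of the variables in class $K$, and let $X=\sum_KL(X_K)$. Two non-crossing chords in one class are nested, and their sizes differ by less than $W$. Since $L(X_K)^2\le L(X_K^2)$, inequality (1) gives

$$X^2\lesssim\frac{n\log n}{W}\sum_K L(X_K^2)\le\frac{n\log n}{W}\,(X+2Wn).$$

Hence $X=O(n\sqrt{\log n})$.

### 3.2 Summing over scales

Both lower bounds use the following estimate. Let $D=2^\ell\ge4$. A *type* is a chord on $\{1,\dots,D\}$. Two types are *compatible* if they do not cross and have four distinct ends. Suppose that each type $\tau$ carries a vector $g_\tau$.

For a dyadic interval $Q\subseteq\{1,\dots,D\}$ of size $q\ge4$, the *types of $Q$* are those joining its first quarter to its last quarter. Give each of them weight $4/q$, and let $g_Q$ be the weighted sum of their vectors. For $I\in Q$, let $s_{Q,I}$ be the unweighted sum of the vectors of the types of $Q$ that end at $I$. Put

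$$g=\sum_Qg_Q,\qquad H_Q=\frac4q\sum_{I\in Q}\|s_{Q,I}\|^2,\qquad H=\sum_QH_Q.$$

The total weight in $g$ is $(\ell-1)D/4$.

**Lemma 3.** *Let $\varepsilon\ge0$. If $\langle g_\tau,g_{\tau'}\rangle\le\varepsilon$ for all compatible $\tau,\tau'$, then $\|g\|^2\lesssim H+\varepsilon D^4$.*

*Proof.* The vector $g_Q$ is the average of $s_{Q,I}$ over the first quarter of $Q$, so $\|g_Q\|^2\le H_Q$. Types of disjoint intervals are compatible.

Let $Q'\subsetneq Q$ have size $q'$. A type of $Q$ with no end in $Q'$ is compatible with all types of $Q'$. The remaining part of $g_Q$ is $(4/q)\sum_{I\in Q'}s_{Q,I}$. Its squared norm is at most $(4q'/q)H_{Q,Q'}$, where $H_{Q,Q'}$ is the part of $H_Q$ with $I\in Q'$. Its inner product with $g_{Q'}$ is therefore at most

$$\sqrt{q'/q}\;(H_{Q,Q'}+H_{Q'}).$$

For a fixed ratio $q'/q$, these terms sum to at most $2\sqrt{q'/q}\,H$. The sum over the ratios is $O(H)$. Finally, compatible pairs contribute at most $\varepsilon$ times the square of the total weight. ∎

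This settles level 1. Choose $D$ with $n/2<D\le n$. By (F3),

$$t(n)-\sum_e x_e=\Big\|p_\emptyset+\sum_e x_ep_e\Big\|^2$$

on non-crossing sets. Evaluating on sets of at most two chords gives $\|p_\emptyset\|^2=t(n)$, $2\langle p_\emptyset,p_e\rangle+\|p_e\|^2=-1$, and $\langle p_e,p_f\rangle=0$ for distinct non-crossing $e,f$.

Apply Lemma 3 with $g_\tau=p_\tau$ and $\varepsilon=0$. Chords with a common end have orthogonal vectors, so $H/2$ is the weighted sum of the $\|p_e\|^2$. Thus

$$\frac{(\ell-1)D}4+\frac H2=-2\langle p_\emptyset,g\rangle\le C\sqrt{t(n)H}\le\frac H2+\frac{C^2}2\,t(n),$$

and $\alpha_1(n)=\Omega(n\log n)$.

### 3.3 Many chords on few open clusters

At higher levels we divide the vertices into clusters and add chords between them. A cluster that contains an end of such a chord is *open* and loses its own chords. We show that a functional can have many new chords while opening few clusters.

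Divide $N=Dkm$ consecutive vertices into $D=2^\ell$ *cells* of $w=km$ vertices. Divide each cell into $k$ *clusters* of $m$ consecutive vertices. Types are now pairs of non-adjacent cells, and each type comprises $w^2$ chords. For a set $G$ of such chords, let $\mathcal O(G)$ be the set of clusters containing their ends.

Let $\Omega$ consist of the pairs $(G,\mathcal O)$ in which $G$ is non-crossing and $\mathcal O\supseteq\mathcal O(G)$ is a set of clusters. Its coordinates are the indicators $x_e$ of $e\in G$ and $z_A$ of $A\in\mathcal O$.

**Lemma 4.** *There are constants $0<c_1\le1/2$ and $C_1$ with the following property. Let $r,m,\Lambda\ge1$ and $D=2^\ell\ge4$. Suppose that*

$$\big(D=4\ \text{ or }\ r^{24}D^{10}\le\Lambda\big)\qquad\text{and}\qquad k\ge C_1r^{32}\Lambda^2D^2.$$

*Then some level-$r$ functional on $\Omega$ satisfies*

$$L\Big(\frac{|G|}N-\Lambda\frac{|\mathcal O|}{Dk}\Big)\ge\frac{c_1\ell}{r^8\Lambda}.$$

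*Proof.* Let $\lambda\ge0$ be the maximum of the left side. We may assume $\lambda\le\ell/\Lambda$, which implies $\lambda\le8\Lambda/D$. By (F3), there is a vector-valued polynomial $p$ of degree at most $r$ with

$$\|p(G,\mathcal O)\|^2=\lambda+\Lambda\frac{|\mathcal O|}{Dk}-\frac{|G|}N\le3\Lambda.\tag{2}$$

On $\Omega$ we have $x_ez_A=x_e$ if $A$ contains an end of $e$. We can therefore write

$$p=\sum_{F,Z}p_{F,Z}\prod_{e\in F}x_e\prod_{A\in Z}z_A,$$

where $F$ is non-crossing, $Z\cap\mathcal O(F)=\emptyset$, and $p_{F,Z}=0$ if $|F|+|Z|>r$. When $Z=\emptyset$ we write $p_\emptyset$, $p_e$, $p_{ef}$. In particular $\|p_\emptyset\|^2=\lambda$. For each type put

$$g_\tau=\frac1w\sum_{e\in\tau}p_e,\qquad h_\tau=\frac1w\sum_{e\in\tau}\|p_e\|^2.$$

*Step 1: random stars bound sums of coefficients.* Fix a vertex $a$, and a union $U$ of $u\ge1$ cells that are neither equal nor adjacent to its cell. Open the cluster of $a$. Open each cluster of $U$ with probability $s$, and join each vertex of an open cluster of $U$ to $a$ with probability $t$. All choices are independent, and the outcome lies in $\Omega$.

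The mean of $p$ has degree at most $r$ in each of $s$ and $t$. Its coefficient of $st$ is $\sum_{b\in U}p_{ab}$. At most $u+1$ cells contain open clusters, so (2) and (F4) give

$$\Big\|\sum_{b\in U}p_{ab}\Big\|^2\lesssim r^8\Lambda\,\frac uD.\tag{3}$$

We also need a cruder bound for more general sums. Take $j=1$ type, or $j=2$ compatible types. Let $e_i=a_ib_i$ range over the $i$-th type, with $a_i$ in one of its cells and $b_i$ in the other. Either cell may play either role. Let $A_i,B_i$ be the clusters of $a_i,b_i$. A *pattern* is a formal choice of

$$F\subseteq\{e_1,\dots,e_j\},\qquad Z\subseteq\{A_i,B_i: e_i\notin F\}.$$

Fix $a_i$ for each $e_i\in F$. The remaining indices of $p_{F,Z}$ are the $b_i$ with $e_i\in F$ and the clusters in $Z$.

> **Bound A.** Give each remaining index its own weight function with values in $[-1,1]$. The sum of $p_{F,Z}$ over these indices, weighted by the product of the weights, has norm at most $R:=Cr^8\sqrt\Lambda$.

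First let the weights lie in $[0,1]$. For each $e_i\in F$, form a random star at $a_i$ as above, with its own two parameters, and multiply the joining probability of $b_i$ by its weight. For each cluster index in $Z$, open each cluster of the corresponding cell with probability equal to a new parameter times its weight. Compatibility ensures that the stars do not cross. There are at most four parameters, and the required sum is the coefficient of their product in the mean of $p$. So (2) and (F4) apply. Splitting general weights into positive and negative parts costs a factor of at most 16.

Giving one index independent random signs, and taking the mean squared norm, yields a second bound.

> **Bound B.** Single out one index, and take the weighted sum over the others only. The squared norms of the resulting vectors, summed over the index singled out, total at most $R^2$.

*Step 2: terms with cluster variables are negligible.* Write

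$$[\Phi]=w^{-j}\sum_{e_1,\dots,e_j}\Phi.$$

This is an average over the $a_i$ and a sum over the $b_i$, whichever cells are chosen for these roles. Let $(F,Z)$ and $(F',Z')$ be patterns with $F\cup F'=\{e_1,\dots,e_j\}$ and $Z\ne\emptyset$. We claim that

$$\big|\,[\langle p_{F,Z},p_{F',Z'}\rangle]\,\big|\le\eta:=R^2/\sqrt k.\tag{4}$$

Number the types and assign the roles so that $A_1\in Z$. Fix all the $a_i$. For each $i$, one of the two patterns contains $e_i$. The other contains $e_i$, or contains $B_i$, or contains neither. In these three cases, respectively, give the cell of $b_i$ independent random signs on its vertices, independent random signs on its clusters, or the constant sign $+1$. In the second case a vertex takes the sign of its cluster.

Let $v$ be the signed sum of $p_{F,Z}$ over those $b_i$ and $B_i$ that are among its indices. Define $v'$ likewise from $p_{F',Z'}$, using the same signs. Then

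$$\sum_{b_1,\dots,b_j}\langle p_{F,Z},p_{F',Z'}\rangle=\mathbb E\,\langle v,v'\rangle.$$

Bound A gives $\|v'\|\le R$; here a fixed cluster index corresponds to an indicator weight. Since $e_1\notin F$, the vector $v$ depends on $a_1$ only through $A_1$. Bound B gives $\sum_{A_1}\|v\|^2\le R^2$ for every choice of signs. Hence the average of $\|v\|$ over $a_1$ is at most $R/\sqrt k$, which proves (4).

By taking $C_1$ large, we make $D\eta$ as small a constant as we wish.

*Step 3: one chord.* Comparing (2) at $(\emptyset,\mathcal O(e))$ and $(\{e\},\mathcal O(e))$ gives

$$2\Big\langle\sum_{Z\subseteq\mathcal O(e)}p_{\emptyset,Z},\ p_e\Big\rangle+\|p_e\|^2=-\frac1N.$$

Apply $[\,\cdot\,]$ over a type $\tau$ and use (4). We obtain

$$2\langle p_\emptyset,g_\tau\rangle+h_\tau=-\frac1D+O(\eta).$$

Since $h_\tau\ge0$ and $\|g_\tau\|\le R$, it follows that

$$\langle p_\emptyset,g_\tau\rangle\le-\frac1{3D},\qquad h_\tau\le2R\sqrt\lambda\lesssim r^8\sqrt\ell.\tag{5}$$

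*Step 4: two chords.* Let $e\in\tau$ and $f\in\tau'$, where the types are compatible. Put $\mathcal O=\mathcal O(\{e,f\})$, and for $F\subseteq\{e,f\}$ put

$$u_F=\sum_{Z\subseteq\mathcal O\setminus\mathcal O(F)}p_{F,Z}.$$

For fixed $\mathcal O$, the function (2) is affine in $|G|$. Its mixed difference in $e$ and $f$ therefore vanishes:

$$2\langle u_e,u_f\rangle+2\langle p_{ef},\,u_\emptyset+u_e+u_f\rangle+\|p_{ef}\|^2=0.$$

Drop the last term, apply $[\,\cdot\,]$, and use (4). This gives

$$\langle g_\tau,g_{\tau'}\rangle\le-[\langle p_{ef},\,p_\emptyset+p_e+p_f\rangle]+O(\eta).$$

By Bound A, the term with $p_\emptyset$ has absolute value at most $R\sqrt\lambda$. By Bound B, $\sum_{b_1}\|\sum_{b_2}p_{ef}\|^2\le R^2$ for all $a_1,a_2$. Cauchy–Schwarz then bounds the term with $p_e$ by $R\sqrt{h_\tau}$. The term with $p_f$ is symmetric. By (5), all compatible types satisfy

$$\langle g_\tau,g_{\tau'}\rangle\le\varepsilon,\qquad\text{where }\ \varepsilon=O\big(r^{12}\sqrt{\ell\Lambda}\big).$$

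*Step 5: all scales together.* If $D>4$, then $r^{24}D^{10}\le\Lambda$ gives $\varepsilon D^4\lesssim\Lambda$. If $D=4$, there are no compatible types, and we take $\varepsilon=0$.

Each nonzero $s_{Q,I}$ is an average of sums of the form (3) with $u=q/4$. So $H_Q\lesssim r^8\Lambda q/D$ and $H\lesssim r^8\Lambda\ell$. Lemma 3 gives $\|g\|^2\lesssim r^8\Lambda\ell$. On the other hand, (5) gives $\langle p_\emptyset,g\rangle\le-(\ell-1)/12$. Therefore

$$\ell^2\lesssim\|p_\emptyset\|^2\,\|g\|^2\lesssim\lambda\, r^8\Lambda\ell.\qquad∎$$

### 3.4 Nesting the construction

Suppose that $t(m)\ge um$ with $0\le u\le\Lambda$. Mixing with the empty set gives a functional on $m$ vertices of value exactly $um$. Place a copy in each cluster, and take the product of these copies with the functional of Lemma 4.

Keep the chords of $G$, and keep the chords inside a cluster $A$ only when $A\notin\mathcal O$. In other words, multiply the variables inside $A$ by $1-z_A$. The resulting set is non-crossing, and the map has degree at most 1 in each group of variables. By (F2), and since $L(|\mathcal O|)\ge0$,

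$$\frac{t(Dkm)}{Dkm}\ge u+L\Big(\frac{|G|}N-u\frac{|\mathcal O|}{Dk}\Big)\ge u+\frac{c_1\ell}{r^8\Lambda}.\tag{6}$$

Start with $N_0=\lceil2r^8/c_1\rceil$ and $\Lambda_0=1$. Given $\Lambda_i$, take the largest $D_i=2^{\ell_i}$ and then the smallest $k_i$ allowed by Lemma 4. Put

$$N_{i+1}=D_ik_iN_i,\qquad\Lambda_{i+1}=\Lambda_i+\frac{c_1\ell_i}{r^8\Lambda_i}.$$

Since $t(N_0)\ge N_0-2$, induction with (6) gives $t(N_i)/N_i\ge\Lambda_i-2/N_0$. For $i\ge1$ we have $\Lambda_i-1\ge4/N_0$, so

$$t(N_i)/N_i\ge1+(\Lambda_i-1)/2.$$

Maximality of $D_i$ gives $\Lambda_i<r^{24}(2D_i)^{10}$, so $\log(N_{i+1}/N_i)\lesssim r\ell_i$. Also $\Lambda_{i+1}^2-\Lambda_i^2\ge2c_1\ell_i/r^8$. Summing over the steps,

$$\Lambda_i^2-1\gtrsim r^{-9}\log(N_i/N_0).$$

We have $N_0^2\le N_1=O(r^{40})$, after increasing $C_1$ if necessary. We also have $N_{i+1}\le N_i^{O(1)}$, because $r,\Lambda_i\le N_i$ and $D_i\le4\Lambda_i$. For $n\ge N_1$, choose $i$ with $N_i\le n<N_{i+1}$. Then $\Lambda_i^2-1\gtrsim r^{-9}\log n$, and hence $\Lambda_i-1\gtrsim r^{-9}\sqrt{\log n}$.

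Finally, place $\lfloor n/N_i\rfloor$ copies side by side and triangulate the leftover vertices. The copies cover at least half of the vertices, so

$$t(n)\ge n-2+n(\Lambda_i-1)/4.$$

This completes the proof of Theorem 1. ∎

## 4 MWT without cuts

Surplus diagonals in a tiny polygon can stand in for long edges elsewhere. To exploit this, we must make the surplus exact, as the lifted equation of Section 2.2 requires. We use the following theorem of Grigoriev [7] (see also [12]). For an integer $a\ge2r$, put

$$\kappa_s(y)=\prod_{i=0}^{s-1}\frac{y-i}{a-i}.$$

For every real $y\in[r,a-r]$, the matrix $\big(\kappa_{|F\cup F'|}(y)\big)$, indexed by the subsets of size at most $r$ of an $a$-element set, is positive semidefinite.

**Lemma 5.** *Let $m\ge Cr^{201}$, and let $j$ be an integer with $0\le j\le cm/r^{40}$. Some level-$r$ functional on the non-crossing sets of diagonals of a convex $m$-gon satisfies*

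$$L\Big(q\cdot\big(\textstyle\sum_e x_e-(m-3+j)\big)\Big)=0\qquad(\deg q\le2r-1).$$

*Proof.* By Theorem 1, there are $m_0=O(r^{40})$ and a level-$(2r+1)$ functional $L_0$ on the diagonals of an $m_0$-gon whose value is exactly $m_0-2$.

Cut $\nu=\lfloor m/(2m_0)\rfloor$ disjoint $m_0$-gons off the $m$-gon, and triangulate the rest. Let $A$ consist of the cutting diagonals and the diagonals of this triangulation. Then

$$a:=|A|=m-3-\nu(m_0-3)\ge2\nu.$$

Let $L'=L_0^{\otimes\nu}$, let $X_i$ count the diagonals in the $i$-th small polygon, and put $Y=m-3+j-\sum_iX_i$. Thus $L'(Y)=a+j-\nu$. We choose the constants so that

$$j\le\nu/2,\qquad 2m_0^2\sqrt{2r\nu}+r\le\nu/2.$$

Let $\mathcal H$ be the space of polynomials of degree at most $2r$ in the variables of the small polygons, with inner product $L'(fg)$ and null vectors factored out. Define a symmetric operator $\hat Y$ on $\mathcal H$ by $\langle f,\hat Yg\rangle=L'(Yfg)$. We show that its spectrum lies in $[r,a-r]$.

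The space $\mathcal H$ lies in the tensor product of the corresponding spaces for $L_0$. On the $i$-th factor, the form given by $X_i-(m_0-2)$ has norm at most $m_0^2$, because $0\le L_0(x_ef^2)\le L_0(f^2)$. It vanishes on the pair $(1,1)$. If $P_i$ projects the $i$-th factor onto $1^\perp$, it follows that

$$\big|L'\big((X_i-m_0+2)f^2\big)\big|\le2m_0^2\,\|P_if\|\,\|f\|.$$

Each monomial of $f$ involves at most $2r$ factors, so $\sum_i\|P_if\|^2\le2r\|f\|^2$. The spectrum is therefore within $2m_0^2\sqrt{2r\nu}$ of $a+j-\nu$, as required.

Set to zero the variables that belong neither to $A$ nor to a small polygon. Write a polynomial as $q=\sum_{F\subseteq A}q_F\prod_{e\in F}x_e$, where the $q_F$ involve only the small polygons. Define

$$L(q)=\sum_FL'\big(q_F\,\kappa_{|F|}(Y)\big).$$

The identity $s\kappa_s(y)+(a-s)\kappa_{s+1}(y)=y\kappa_s(y)$ gives the required equation.

It remains to check positivity. If $\deg f\le r$ and $i\le r$, then $\hat Y^if=Y^if$ in $\mathcal H$. So $L'(fgY^i)=\langle f,\hat Y^ig\rangle$ for $\deg f,\deg g\le r$ and $i\le2r$. Let $\Pi_y$ be the spectral projections of $\hat Y$. For $\deg q\le r$, Grigoriev's theorem gives

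$$L(q^2)=\sum_y\sum_{F,F'}\kappa_{|F\cup F'|}(y)\,\langle\Pi_yq_F,\Pi_yq_{F'}\rangle\ge0.\qquad∎$$

**Theorem 6.** *For all $r\ge1$ and $n\ge Cr^{201}$, there are $n$ points in general position on which the level-$r$ relaxation of MWT, without dominance or convex polygon cuts, has gap at least $cn/r^{40}$.*

*Proof.* Take the corners of an equilateral triangle of side 1. Within distance $1/n$ of its centre, place a convex $h$-gon, and inside that a convex $m$-gon. Choose $h=\Theta(n/r^{40})$ and $m=n-h-3$ so that Lemma 5 applies with $j=h+3$.

In any triangulation, each vertex of the $h$-gon has a neighbour beyond a supporting line at that vertex. This neighbour is a corner. So the weight is at least $h/2$.

Now fix a triangulation that contains the boundaries of both polygons. Exactly $h+3$ of its edges join the $h$-gon to the corners. Delete them, replace the diagonals of the $m$-gon by the functional of Lemma 5, and keep all other edges. The result is feasible. Apart from the three outer sides it uses only edges of length at most $2/n$, so its value is at most $3+3n\cdot2/n=9$. ∎

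For $r\ge2$, this solution satisfies all clique and odd-cycle cuts, since level 2 implies them [6].

## 5 Geometric strength of the cutting planes

### 5.1 Convex polygon condition

**Theorem 7.** *For $n$ points in general position, the linear relaxation with all convex polygon cuts has gap $O(\log n)$. On the regular $n$-gon the gap is $\Omega(\log n)$, even with all four families of cuts.*

An $O(\log n)$-approximation of MWT goes back to Plaisted and Hong [15]. Here we compare with the LP, using randomly shifted grids as in Arora [1].

*Proof.* Let $x$ be feasible with value $c(x)$, and let $\Delta$ be the diameter of $S$. Take nested square grids of sides $s_i=2^{-i}\Delta$, for $0\le i\le\lceil\log n\rceil$, with a common random shift. Working from the finest grid upwards, build a triangulation $T$ that contains a triangulation of the points in every square. This is possible because any non-crossing edge set extends to a triangulation.

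Grid $i$ separates the ends of exactly $M-\sum_VM(V)$ edges of $T$, where $V$ runs over the point sets of its squares. The cuts and the bounds $x_e\le1$ show that the edges within $V$ have total value at most $M(V)$. So the number of separated edges of $T$ is at most the total value of all separated edges. The latter has mean at most $\sqrt2\,c(x)/s_i$.

An edge first separated by grid $i$ has length at most $2\sqrt2s_i$. An edge that is never separated has length at most $\sqrt2\Delta/n$. The mean weight of $T$ is therefore at most

$$4(\lceil\log n\rceil+1)\,c(x)+3\sqrt2\Delta=O(\log n)\,c(x).$$

For the lower bound, take a regular $n$-gon of radius 1 with $n$ large. The *span* of a diagonal is the number of sides on its shorter arc. Let $d\le n/6$, and delete from a triangulation all diagonals of span greater than $d$. The central face then has at least $n/d$ sides, so at least $n/d-3$ diagonals were deleted. Summing over $d$ shows that the spans total $\Omega(n\log n)$. Hence the weight is $\Omega(\log n)$.

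Put $K=100$. Give each side value 1, each diagonal of span $d\le2K$ value $\theta/(K+d)$, and every other diagonal value 0. Choose $\theta$ so that

$$\sum_{d=2}^{2K}\frac{\theta}{K+d}=1-\frac3n.$$

Then $0.9<\theta<1$, and the positive values on diagonals lie in $[1/(4K),1/K]$. All the values sum to $M$, and the cost is $O(1)$.

The crossing and odd-cycle conditions hold because every diagonal has value at most $1/3$. A clique of diagonals with least span $d$ has at most $d$ members, so the clique conditions hold. For dominance, take a diagonal $ab$ and the neighbour of $a$ on its shorter arc. The diagonals of positive value that leave this vertex and pass over $a$ all cross $ab$, and their values total $1-3/n$. The same holds at $b$, which gives more than 1 in all.

It remains to check the convex polygon cut for a set $V$ of $m\ge3$ vertices. If $m\le2K$, its diagonals total at most $m(m-3)/(2K)\le m-3$. Otherwise, let $\gamma$ be the total value of the diagonals with exactly one end in $V$. The diagonals with both ends in $V$ total $m(1-3/n)-\gamma/2$. So it suffices to show that $\gamma\ge6(n-m)/n$.

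Consider the windows of $2K$ consecutive vertices. If one contains exactly $K$ vertices of $V$, then $\gamma\ge(K^2-2K)/(4K)>6$. If none does, then one of $V$ and its complement, say $V'$, is a strict minority in every window. Using the window that starts at each vertex of $V'$, we get $\gamma\ge|V'|/4$. This suffices both when $|V'|=m>2K$ and when $|V'|=n-m$. ∎

### 5.2 Dominance condition

By Theorem 7, the dominance cuts leave an unbounded gap as linear constraints. They become much stronger when lifted, that is, when we add to the level-$r$ relaxation the constraints

$$L(q^2d_e)\ge0\qquad(\deg q\le r-1).\tag{7}$$

The triangle LP has a variable $y_t\ge0$ for each empty triangle $t$. For a non-hull edge, the triangles on its two sides have equal total value. For a hull edge, the triangles on its inner side have total value 1. The objective charges $c_e$ times this total for each edge $e$ [18]. This LP has bounded gap [18] and is integral for points in convex position [2, 4].

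**Theorem 8.** *Let $S$ be in general position. Every solution of the level-7 relaxation of MWT that satisfies (7) gives a solution of the triangle LP with the same edge values. Hence this relaxation has gap $O(1)$, and it is exact for points in convex position.*

*Proof.* Call a 0-1 valued polynomial $\varphi$ of degree at most 7 *null* if $L(\varphi)=0$. By (F1), multiplying by edge variables preserves this property, within the degree bound. Taking $q=\varphi$ in (7) gives the following rule.

> **Rule.** Let $\varphi$ be 0-1 valued of degree at most 6. If $\varphi x_f$ is null for every $f\in\{e\}\cup\delta e$, then $\varphi$ is null.

In particular, the variable of a hull edge can be cancelled from a null product.

For an empty triangle $t$, let $x_t$ be the product of its three edge variables. Fix $v\in S$ and a direction $\rho$ that points from $v$ into the hull and is parallel to no edge. Put

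$$U=1-\sum_t x_t,$$

where $t$ runs over the empty triangles with vertex $v$ whose angle at $v$ contains $\rho$. Any two of these have crossing sides, so $U$ is 0-1 valued of degree 3. We show in three steps that $U$ is null.

*(a) If $\rho$ lies in the convex angle $avb$, then $Ux_{va}x_{vb}$ is null.* We use induction on the angle.

If the triangle $vab$ is empty, apply the rule with $e=ab$. The product with $x_{ab}$ vanishes identically. An edge that crosses $ab$ either crosses $va$ or $vb$, or is an edge $vc$ inside the angle. In the last case it forms a smaller angle around $\rho$ with $va$ or $vb$.

If the triangle is not empty, let $c$ be the point of $S$ in its interior that is farthest from the line $ab$. Apply the rule with $e=vc$. By the choice of $c$, every edge that crosses $vc$ also crosses $va$ or $vb$. The edge $vc$ itself gives a smaller angle.

If $v$ is a hull vertex, (a) applied to its two hull edges shows that $U$ is null. Assume now that $v$ is interior.

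*(b) Let $P$ be an open half-plane bounded by a line through $v$ that is parallel to no edge. Let $\varphi$ be 0-1 valued of degree at most 4. If $\varphi x_{vb}$ is null for all $b\in S\cap P$, then $\varphi$ is null.*

Take the line to be vertical, with $P$ on its right. Let $f,g$ be non-crossing edges that meet the line above and below $v$, respectively. We show that $\varphi x_fx_g$ is null, by induction on the distance between these two meeting points.

Consider the convex region between $f$ and $g$ that extends from the line to the first of their right ends. Let $b$ be the leftmost point of $S\setminus\{v\}$ in this region, and apply the rule with $e=vb$. The product with $x_{vb}$ is null by assumption. Let $f'$ cross $vb$ but neither $f$ nor $g$. Followed to the left from the crossing, $f'$ cannot end in the region, so it meets the line between $f$ and $g$. It can therefore replace one of them, and the induction hypothesis applies. Taking $f,g$ to be hull edges proves (b).

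*(c) Every $Ux_{va}$ is null.* We use induction on the angle between $va$ and $\rho$. By slightly rotating the line $va$, choose $P$ so that $S\cap P$ consists of the points strictly on the side of $va$ that contains $\rho$. For $b\in S\cap P$, either $\rho$ lies in the angle $avb$, or $vb$ is closer to $\rho$ than $va$ is. So $Ux_{va}x_{vb}$ is null, by (a) or by induction. Now (b) proves (c).

One more application of (b) shows that $U$ is null.

Finally, put $y_t=L(x_t)\ge0$. Take an edge $e=va$, and let $\rho$ be its direction turned slightly to a side that lies in the hull. Each triangle in the definition of $U$ either has $e$ as a side or has a side crossed by $e$. So $L(x_eU)=0$ says that the triangles on the chosen side of $e$ have total value $L(x_e)$. These are the constraints of the triangle LP. ∎

## 6 Conclusion

The convex polygon cut of Kyoda, Imai, Takeuchi and Tajima carries information that the Lasserre hierarchy cannot derive from crossings alone below level $n^{\Omega(1)}$. For the number of non-crossing diagonals, every fixed level from 2 on gives $\Theta(n\sqrt{\log n})$. For MWT in general position, the worst-case gap is $\Theta(n)$ at each fixed level without cuts, $\Theta(\log n)$ for the LP with convex polygon cuts, and $O(1)$ at level 7 with lifted dominance cuts.

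We have not optimized the powers of $r$. The exact level at which the convex polygon cut appears remains open, as does the least level that gives a bound linear in $n$.
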